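\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A One-Point Proof of the Exact Worst-Case Linear Convergence Rate
of the Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof, from the definitions, of the theorem of Zhang and Zhang on the exact contraction factor of the proximal gradient norm. Two consecutive quadratic models differ by an affine function whose gradient is a subgradient of the objective. Evaluating that function at one point gives the sharp factor for all step sizes at once. Evaluating it at another gives the refined descent lemma.

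\medskip\noindent
\textbf{Keywords} proximal gradient method $\cdot$ linear convergence $\cdot$ quadratic model $\cdot$ descent lemma

\noindent
\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

The proximal gradient (PG) method minimizes a smooth function plus a convex one by repeatedly replacing the smooth term with a quadratic model. Taylor, Hendrickx and Glineur \cite{THG} determined its exact worst-case rates in function value, distance to the solution and residual gradient norm. Zhang and Zhang \cite[Theorem 3.1]{ZZ} then proved a sharp chain of inequalities that interlaces the proximal gradient norm with the smallest subgradient norm. Their proof, which reappears in \cite{CZ}, starts from the strengthened cocoercivity inequality \cite[Theorem 2.1.12]{Nes}, expands a squared norm, and takes a maximum over two ranges of the step size.

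We obtain the whole chain without cocoercivity, interpolation inequalities or second derivatives. The subgradient to be estimated is the gradient of the difference of two consecutive models, and the contraction factor is the constant in the error bound for one model. The triangle inequality and Pythagoras' theorem, applied at a single auxiliary point, connect these two facts. The closest earlier arguments are those of Berger, Absil, Jungers and Nesterov \cite[Theorem 4.1]{BAJN} and of Wachsmuth and Wachsmuth \cite[Lemma 2.1]{WW}, who recover a Lipschitz constant by comparing Taylor expansions at two auxiliary points. We borrow that idea of comparison, apply it directly to the PG models, and dispense with one of the points. Remark \ref{rem:compare} compares the proofs.

\section{Notations and preliminaries}

\subsection{Notations and definitions}

We work in $\RR^n$ with the Euclidean inner product and norm, and fix $L>0$ and $0\le\mu\le L$. The function classes are those of \cite{ZZ}:
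\begin{itemize}
\item $f\in\cS^{1,1}_{\mu,L}(\RR^n)$ means that $f:\RR^n\to\RR$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f-\frac{\mu}{2}\|\cdot\|^2$ is convex;
\item $\cF^{1,1}_L(\RR^n)$ is the same class with $\mu=0$;
\item $g\in\Gamma_0(\RR^n)$ means that $g:\RR^n\to(-\infty,+\infty]$ is proper, closed and convex.
\end{itemize}
We write $\partial$ for the convex subdifferential and $d(0,S):=\inf_{w\in S}\|w\|$. An upper bound involving $d(0,\emptyset)$ is read as $+\infty$.

\subsection{The proximal gradient algorithm}

From now on, $\varphi=f+g$ with $f\in\cS^{1,1}_{\mu,L}(\RR^n)$ and $g\in\Gamma_0(\RR^n)$, so that $\partial\varphi=\nabla f+\partial g$ by the sum rule. Given a step size $t>0$, the usual quadratic model of $f$ at $y$ (see, e.g., \cite{BT}) is
\[
q_y(u):=f(y)+\langle\nabla f(y),u-y\rangle+\frac{1}{2t}\|u-y\|^2 .
\]
The PG step from $x$ and the proximal gradient at $x$ are
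\[
x^+:=\arg\min_u\{q_x(u)+g(u)\}=\prox_{tg}(x-t\nabla f(x)),
\qquad \cG_t(x):=\frac{x-x^+}{t}.
\]
The optimality condition for $x^+$ reads
\begin{equation}\label{eq:opt}
s^+:=\cG_t(x)-\nabla f(x)\in\partial g(x^+).
\end{equation}

\subsection{Two elementary lemmas}

Both lemmas are known, and we include their proofs. The first restates the classical Taylor bounds. The second is the inequality that \cite{ZZ} quotes from \cite[Theorem 3.5]{DL}.

\begin{lemma}\label{lem:model}
For all $u,y\in\RR^n$,
\[
\frac{1-Lt}{2t}\|u-y\|^2\le q_y(u)-f(u)\le\frac{1-\mu t}{2t}\|u-y\|^2 .
\]
\end{lemma}

\begin{proof}
We have $q_y(u)-f(u)=\frac{1}{2t}\|u-y\|^2-R$, where
\[
R:=f(u)-f(y)-\langle\nabla f(y),u-y\rangle
=\int_0^1\langle\nabla f(y+\tau(u-y))-\nabla f(y),u-y\rangle\,d\tau .
\]
The convex function $f-\frac{\mu}{2}\|\cdot\|^2$ lies above its tangent at $y$, so $R\ge\frac{\mu}{2}\|u-y\|^2$. The integrand is at most $L\tau\|u-y\|^2$, so $R\le\frac{L}{2}\|u-y\|^2$.
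\end{proof}

\begin{lemma}\label{lem:outer}
For all $x\in\RR^n$, we have $\|\cG_t(x)\|\le d(0,\partial\varphi(x))$.
\end{lemma}

\begin{proof}
Let $w\in\partial\varphi(x)$, so that $w-\nabla f(x)\in\partial g(x)$. By \eqref{eq:opt} and the monotonicity of $\partial g$, we have $\langle w-\cG_t(x),x-x^+\rangle\ge0$. Hence $\|\cG_t(x)\|^2\le\langle w,\cG_t(x)\rangle\le\|w\|\,\|\cG_t(x)\|$.
\end{proof}

\section{Main result and implications}

\subsection{Main result}

\begin{theorem}[Zhang and Zhang \cite{ZZ}]\label{thm:main}
Suppose that $f\in\cS^{1,1}_{\mu,L}(\RR^n)$, $g\in\Gamma_0(\RR^n)$ and $t>0$, and put $\rho(t):=\max\{|1-Lt|,|1-\mu t|\}$. Every $x\in\RR^n$ satisfies
\begin{equation}\label{eq:main}
\|\cG_t(x^+)\|\le d(0,\partial\varphi(x^+))\le\rho(t)\|\cG_t(x)\|\le\rho(t)\,d(0,\partial\varphi(x)),
\end{equation}
and no smaller factor is valid for the whole class. In particular, if $f\in\cF^{1,1}_L(\RR^n)$ and $0<t\le\frac{2}{L}$, then \eqref{eq:main} holds with the factor $1$.
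\end{theorem}

\begin{proof}
The outer inequalities are Lemma \ref{lem:outer} at $x^+$ and at $x$. For the middle one, consider
\[
\ell:=q_{x^+}-q_x .
\]
The quadratic terms cancel, so $\ell$ is affine. By \eqref{eq:opt}, its gradient is
\begin{equation}\label{eq:v}
v:=\nabla f(x^+)-\nabla f(x)+\cG_t(x)=\nabla f(x^+)+s^+\in\partial\varphi(x^+).
\end{equation}
It suffices to show that $\|v\|\le\rho(t)\|\cG_t(x)\|$. We may assume $v\ne0$, which forces $\delta:=\|x-x^+\|>0$.

Let $m$ be the midpoint of $x$ and $x^+$, and take $u:=m\pm\frac{\delta}{2}\frac{v}{\|v\|}$, with the plus sign exactly when $\ell(m)\ge0$. Then $|\ell(u)|=|\ell(m)|+\frac{\delta}{2}\|v\|$. Since $u$ lies on the sphere with diameter $[x,x^+]$, the vectors $u-x$ and $u-x^+$ are orthogonal. Lemma \ref{lem:model} and Pythagoras' theorem give
\begin{align*}
\frac{\delta}{2}\|v\|\le|\ell(u)|
&\le|q_{x^+}(u)-f(u)|+|q_x(u)-f(u)|\\
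&\le\frac{\rho(t)}{2t}\left(\|u-x^+\|^2+\|u-x\|^2\right)=\frac{\rho(t)}{2t}\,\delta^2 .
\end{align*}
Thus $\|v\|\le\rho(t)\delta/t=\rho(t)\|\cG_t(x)\|$, which proves \eqref{eq:main}. If $\mu=0$ and $t\le\frac{2}{L}$, then $\rho(t)=1$.

Sharpness comes from quadratics, as in \cite[Section 3.1]{THG}. Choose $\lambda\in\{\mu,L\}$ with $|1-\lambda t|=\rho(t)$, and let $f=\frac{\lambda}{2}\|\cdot\|^2+\langle b,\cdot\rangle$ with $b\ne0$, $g\equiv0$ and $x=0$. Then $\cG_t(x)=b$ and $\cG_t(x^+)=(1-\lambda t)b$, and all four terms of \eqref{eq:main} equal $\rho(t)\|b\|$.
\end{proof}

\begin{remark}\label{rem:compare}
The proof of the middle inequality uses two Taylor bounds at one auxiliary point. The earlier routes require more.
\begin{itemize}
\item The proof in \cite{ZZ,CZ} rests on
\[
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac{\mu L}{\mu+L}\|x-y\|^2+\frac{1}{\mu+L}\|\nabla f(x)-\nabla f(y)\|^2 .
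\]
In \cite{Nes}, this is obtained by deriving cocoercivity from the Taylor bounds and applying it to $f-\frac{\mu}{2}\|\cdot\|^2$. One must then expand $\|v\|^2$, bound the gradient difference from above or below according to the sign of $t-\frac{2}{\mu+L}$, and factor two polynomials to recognize $\rho(t)$. All of these steps after the Taylor bounds disappear in our proof.

\item With $T:=I-t\nabla f$, one has $tv=Tx-Tx^+$, so one could quote the classical fact that $T$ is $\rho(t)$-Lipschitz (see, e.g., \cite{RB}). That fact is equivalent to the inequality being proved, because a suitable linear $g$ makes $x^+$ any prescribed point. It is usually derived from cocoercivity, or from the eigenvalues of $\nabla^2f$. The latter argument needs an additional step, such as smoothing, when $f$ is not twice differentiable.

\item The Lipschitz bound on $T$ also follows by applying \cite[Theorem 4.1]{BAJN} or \cite[Lemma 2.1]{WW} to $\frac12\|\cdot\|^2-tf$. Those proofs add four Taylor bounds at two points symmetric about the midpoint, use the parallelogram law, and tune the distance between the points. Our $u$ is one of the two points finally selected in \cite{BAJN}. Choosing it by the sign of $\ell(m)$ makes the other point and its two bounds unnecessary.
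\end{itemize}
\end{remark}

\begin{remark}
The remaining auxiliary point cannot be dropped when $\mu<L$ and $n\ge2$. For orthonormal vectors $e_1,e_2$, consider the data
\[
x=0,\quad f(x)=0,\quad\nabla f(x)=0,\qquad
x^+=e_1,\quad f(x^+)=\tfrac{\mu}{2},\quad\nabla f(x^+)=\mu e_1+\sqrt{L^2-\mu^2}\,e_2 .
\]
They satisfy the Lipschitz condition and the bounds of Lemma \ref{lem:model} on the set $\{x,x^+\}$. Yet \eqref{eq:v} gives $t^2\|v\|^2=1-2\mu t+L^2t^2>\rho(t)^2$, while $t\|\cG_t(x)\|=1$. So those conditions at the two iterates alone do not imply \eqref{eq:main}.
\end{remark}

\subsection{A further implication}

The refined descent lemma is derived in \cite{ZZ} from the interpolation inequality for smooth strongly convex functions. It also follows from a single value of $\ell$, at a point chosen as in the proof of \cite[Theorem 2.1.5]{Nes}.

\begin{lemma}[{\cite[Lemma 3.1]{ZZ}}]\label{lem:descent}
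If $0<t\le\frac{1}{L}$ and $\mu t<1$, then every $x\in\RR^n$ satisfies
\[
\varphi(x)\ge\varphi(x^+)+\frac{t}{2}\|\cG_t(x)\|^2+\frac{t}{2(1-\mu t)}\|\cG_t(x^+)\|^2 .
\]
\end{lemma}

\begin{proof}
Keep $\ell$ and $v$ as above, and write $\rho=1-\mu t$. Since $t\le\frac1L$, Lemma \ref{lem:model} gives $q_x\ge f$, and hence
\[
\ell(u)\le q_{x^+}(u)-f(u)\le\frac{\rho}{2t}\|u-x^+\|^2\qquad\text{for all }u .
\]
At $u=x^++\frac{t}{\rho}v$, we have $\ell(u)=f(x^+)-q_x(x^+)+\frac{t}{\rho}\|v\|^2$. Therefore
\[
f(x^+)+\frac{t}{2\rho}\|v\|^2\le q_x(x^+)=f(x)-t\langle\nabla f(x),\cG_t(x)\rangle+\frac{t}{2}\|\cG_t(x)\|^2 .
\]
Adding the subgradient inequality $g(x^+)\le g(x)-t\langle s^+,\cG_t(x)\rangle$ and using \eqref{eq:opt}, we get
\[
\varphi(x^+)+\frac{t}{2\rho}\|v\|^2\le\varphi(x)-\frac{t}{2}\|\cG_t(x)\|^2 .
\]
Finally, $\|v\|\ge\|\cG_t(x^+)\|$ by \eqref{eq:v} and Lemma \ref{lem:outer}.
\end{proof}

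\begin{remark}
The rates under the Polyak--{\L}ojasiewicz inequality in \cite[Corollaries 3.1 and 3.2]{ZZ} follow by inserting that inequality into Lemma \ref{lem:descent} with $\mu=0$. They too can therefore be obtained without the interpolation inequality.
\end{remark}

\end{document}
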